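# Tracking an Equilibrium That Never Moves: Tight Lower Bounds for Non-stationary Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-stationary bandit, reward changes that leave the best arm in place are harmless: the regret over $T$ episodes is $O(\sqrt T)$, however large their total variation $\Delta$. We show that this fails in games. Even in $2\times2$ zero-sum games whose Nash equilibrium is unique, strict and the same in every episode, every algorithm has dynamic equilibrium regret $\Omega(\Delta^{1/3}T^{2/3}/\log T)$. This is one logarithm below the rate attainable with no promise at all. For games of fixed size with a pure equilibrium that switches fewer than $K$ times, and for $\Delta\le T^{1-\Omega(1)}$, we determine the minimax regret up to constants:
$$\Theta\Big(\sqrt T+\frac{\Delta^{1/3}T^{2/3}}{\log(e+\Delta/K)}\Big).$$
Completely mixed equilibria turn out to be polynomially easier to track. For $K\le\Delta\le T$, their minimax regret is $\widetilde\Theta\big((K\Delta)^{1/5}T^{3/5}+\Delta^{2/3}T^{1/3}\big)$.

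## 1 Introduction

Non-stationary multi-agent reinforcement learning asks a group of players to stay near equilibrium while their game changes. Jiang et al. (2023) gave black-box algorithms for this problem under bandit feedback. Their regret is $\widetilde O(\Delta^{1/4}T^{3/4})$ for a known variation budget $\Delta$, and $\widetilde O(L^{1/4}T^{3/4})$ for $L$ switches of the game. They left lower bounds open.

Both $\Delta$ and $L$ charge for every change of the payoffs, including changes that require no response. Yet the adaptive algorithm of Jiang et al. restarts only when its policy fails an equilibrium test. It is therefore natural to hope for a guarantee that charges only for changes of the *equilibrium*. Such guarantees hold in bandits, where $K$ switches of the best arm cost $\widetilde O(\sqrt{KT})$ regardless of $\Delta$ and $L$. For the same reason, no lower bound inherited from bandits can rule them out in games.

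In this work we rule them out, and we measure how much a persistent equilibrium does help.

### 1.1 Main Contributions and Novelties

**1. A lower bound with a fixed equilibrium (Section 5.1).** With one pure equilibrium shared by all episodes, the regret can be $\Omega(\Delta^{1/3}T^{2/3}/\log(e+\Delta))$. A constant variation budget thus already forces $\Omega(T^{2/3})$. In terms of switches of the game, the regret can be $\Omega(\sqrt{LT}/\log^{3/2}(e+L))$. In particular, no guarantee of the form $f(K)\,T^{1-c}$ with $c>0$ is possible.

**2. A matching algorithm (Sections 5.2 and 5.3).** The logarithm is real. We construct a test that detects equilibrium violations below the noise level, and use it to attain the variation lower bound up to a constant.

**3. A separation between pure and mixed equilibria (Section 6).** A persistent completely mixed equilibrium reduces the regret by a polynomial factor. The optimal rate has two regimes, which meet at $\Delta=T^{4/7}$ when $K=1$.

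| Promise within each of $K$ phases | Minimax regret | Source |
|---|---|---|
| One player, fixed best arm | $\widetilde O(\sqrt{KT})$ | Auer et al. (2002) |
| None | $\Theta(\Delta^{1/3}T^{2/3})$ | Besbes et al. (2014), Proposition 1 |
| Fixed pure equilibrium | $\Theta(\Delta^{1/3}T^{2/3}/\log(e+\Delta/K))$ | Corollary 1 |
| Fixed completely mixed equilibrium | $\widetilde\Theta((K\Delta)^{1/5}T^{3/5}+\Delta^{2/3}T^{1/3})$ | Theorem 3 |

*Table 1: Rates for games of fixed size and $1\le K\le\Delta\le T^{1-\Omega(1)}$.*

**Example.** Take $K=1$ and $\Delta=\sqrt T$. The bound of Jiang et al. is $\widetilde O(T^{7/8})$, and the best rate without a promise is $T^{5/6}$. A fixed pure equilibrium lowers this only to $T^{5/6}/\log T$. A fixed completely mixed equilibrium lowers it to $\widetilde\Theta(T^{7/10})$.

### 1.2 Related Work

**Non-stationary bandits.** Besbes et al. (2014) proved the $\Omega(\Delta^{1/3}T^{2/3})$ lower bound, using order $\Delta^{2/3}T^{1/3}$ switches of the best arm. Regret $\widetilde O(\sqrt{KT})$ is attainable for known $K$ (Auer et al., 2002) and for unknown $K$ (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). Buening and Saha (2023) extended this to switches of the Condorcet winner in dueling bandits. There, regret is measured against the winner rather than against a best response. The closest impossibility result is that of Suk and Agarwal (2023), for significant shifts in dueling bandits. Their instances have $\Omega(T)$ variation and $\Omega(T)$ switches of the winner.

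**Non-stationary games.** With exact gradient feedback, Zhang et al. (2022) and Anagnostides et al. (2023) give guarantees involving both the movement of the equilibrium and the variation of the payoffs. Fiez et al. (2021) study learning dynamics in periodic zero-sum games with a time-invariant equilibrium. Under bandit feedback, we know of no earlier lower bound in terms of $\Delta$ for a fixed equilibrium. The stationary rate $\sqrt T$ is attainable up to logarithms; see Liu et al. (2021) and, for last iterates, Hait et al. (2026). Jiang et al. observed that testing a small gap can cost constant regret per sample, and our sharpest construction builds on their example.

**Nonparametric testing.** Moment matching and polynomial approximation are classical tools for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). They have been used to show that testing positivity is almost as hard as estimation (Juditsky and Nemirovski, 2002; Blanchard et al., 2018). Reweighting a prior by $1/x$ to control its first moment is a device of Wu and Yang (2016). Our one-sided test uses the window of Dolph (1946). Section 6 uses quadratic tests and random-sign priors (Ingster and Suslina, 2003), and difference-based variance estimation (Rice, 1984). Our setting adds three difficulties: sampling is adaptive, samples are paid for in regret, and the means drift during a test.

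## 2 Preliminaries

We work with matrix games. These are the Markov games of horizon one, so our lower bounds also apply to the model of Jiang et al.

**Games and feedback.** There are $m\ge2$ players, each with a finite set $\mathcal A_i$ of at least two actions. Write $\mathcal A=\prod_i\mathcal A_i$ and $A=|\mathcal A|$. A game $M$ assigns to each $\mathbf a\in\mathcal A$ a random reward vector in $[0,1]^m$ with mean $R^M(\mathbf a)$. The sequence $M^1,\dots,M^T$ is fixed in advance. In episode $t$, a central learner chooses a distribution $\pi^t$ on $\mathcal A$. It then observes $\mathbf a^t\sim\pi^t$ and the reward vector $r^t$.

**Dynamic regret.** Let $V_i^M(\pi)=\mathbb E_{\mathbf a\sim\pi}R_i^M(\mathbf a)$. A deviation is a pair $\phi=(i,\psi)$ with $\psi:\mathcal A_i\to\mathcal A_i$. Let $\psi\diamond\pi$ be the distribution obtained from $\pi$ by applying $\psi$ to player $i$'s action. Define
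$$g^M_\phi(\pi)=V_i^M(\psi\diamond\pi)-V_i^M(\pi),\qquad \mathrm{Gap}^M(\pi)=\max_\phi g_\phi^M(\pi),\qquad \mathrm{Regret}=\sum_t\mathrm{Gap}^{M^t}(\pi^t).$$
For correlated equilibria (CE), all maps $\psi$ are allowed. For coarse correlated equilibria (CCE), only constant maps are allowed. Nash equilibria (NE) use the CCE gap and require product policies. We write $d$ for the number of allowed deviations.

All our results hold for all three notions. We prove lower bounds for the CCE gap with arbitrary joint policies, which implies the other two cases.

**Non-stationarity measures.** Let $\|M-M'\|_1=\sum_{i,\mathbf a}|R_i^M(\mathbf a)-R_i^{M'}(\mathbf a)|$. The variation of the sequence is $\sum_t\|M^{t+1}-M^t\|_1$, and a switch is an index $t$ with $M^{t+1}\ne M^t$. When time is cut into blocks, $\Delta_b$ denotes the variation inside block $b$.

**Definition 1.** A sequence has *$K$ phases* if $[T]$ splits into at most $K$ intervals, on each of which one policy is an equilibrium of every game. Let $\mathfrak R_{\rm any}(T,\Delta,K)$ be the minimax expected regret over sequences with $K$ phases and variation at most $\Delta$. Define $\mathfrak R_{\rm pure}$ by requiring these equilibria to be pure. Define $\mathfrak R_{\rm mix}$ by requiring them to be Nash equilibria in which every action of every player has probability at least $\kappa$, for a fixed $0<\kappa\le1/(3\max_i|\mathcal A_i|)$.

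The learner knows $T$, $\Delta$ and $K$, but neither the equilibria nor the phases. Unless called absolute, the constants $c,C>0$ and those in $O(\cdot)$ may depend on the size of the game and on $\kappa$.

**Chebyshev polynomials.** The degree-$q$ Chebyshev polynomial $\mathsf T_q$ satisfies $|\mathsf T_q|\le1$ on $[-1,1]$, and
$$1+q^2y\le\mathsf T_q(1+y)\le\cosh\big(q\sqrt{2y}\big)\qquad(y\ge0).\tag{1}$$

## 3 Challenges in Exploiting a Persistent Equilibrium

When the best arm of a bandit is fixed, the regret of an arm is linear in the rewards, so time averages suffice. The equilibrium gap is a maximum of linear functions. A policy can be an equilibrium of the averaged game and still be exploitable in a constant fraction of the episodes.

Consider the following games, where each cell lists the two players' mean rewards.

| | column 1 | column 2 | column 3 |
|---|---|---|---|
| row 0 | $\frac12,\ 0$ | $\frac12,\ 0$ | $\frac12,\ 0$ |
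| row 1 | $\frac{1+\theta_1}2,\ 0$ | $\frac{1+\theta_2}2,\ 0$ | $\frac{1+\theta_3}2,\ 1$ |

*Figure 1: The general-sum family. The profile $(0,j)$ is a Nash equilibrium exactly when $\theta_j\le0$.*

Suppose that one of $\theta_1,\theta_2$ is never positive, while the other is often slightly positive. The learner faces three obstacles.

First, the two coordinates can have many moments in common. It is then very hard to tell which one is never positive.

Second, the relevant information comes only from $(1,1)$ and $(1,2)$, where player 2 gains $1$ by moving to column 3. The number of informative samples is therefore at most the regret, in expectation.

Third, column 3 is cheap to explore but offers no refuge, because the sign of $\theta_3$ can keep changing.

We also use a *zero-sum family*. It is obtained by deleting column 3 and giving player 2 one minus the reward of player 1.

## 4 Warm-Up: No Promise on the Equilibrium

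We first record the benchmark. It combines restarts (Besbes et al., 2014), optimistic equilibria (Liu et al., 2021), and a bonus in the spirit of Audibert and Bubeck (2009). We include a proof because we need a bound without logarithms.

**Proposition 1.** For known $\Delta\le T$, some algorithm has expected regret $O(\sqrt T+\Delta^{1/3}T^{2/3})$ on every sequence with variation at most $\Delta$.

## 5 Persistent Pure Equilibria

### 5.1 Lower Bound

The adversary redraws $\theta$ every $w$ episodes, using two priors.

**Lemma 1.** For each integer $k\ge1$, there are finitely supported probability measures $\nu_-$ on $[-9k^2,0]$ and $\nu_+$ on $[-9k^2,1]$ with equal moments up to order $k+1$, such that
$$\nu_+(\{1\})=\tfrac13,\qquad \int|x|\,d\nu_\pm\le1.$$

The last condition keeps the variation small despite the wide support. The next lemma bounds the information *per sample*. This matters because a learner may inspect many blocks briefly and keep sampling only in the promising ones.

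**Lemma 2.** Let $w\ge k\ge4$, $D=\frac1{100}\sqrt{k/w}$ and $\epsilon=D/(9k^2)$. Draw $\theta/\epsilon$ from $\nu_+$ or from $\nu_-$. A learner observes an adaptively chosen number $N\le w$ of independent signs with mean $\theta$. The KL divergence between the two laws of its transcript, in either order, is at most
$$16D^2e^{-k/7}\,\mathbb E N,$$
where the expectation is under the first law.

**Theorem 1.** There is an absolute $c>0$ such that the following hold for $0\le\Delta\le T/\log^3(eT)$ and $1\le L\le T/\log(eT)$.

(a) For $2\times3$ games and every $K\ge1$,
$$\mathfrak R_{\rm pure}(T,\Delta,K)\ge c\Big(\sqrt T+\frac{\Delta^{1/3}T^{2/3}}{\log(e+\Delta/K)}\Big).$$

(b) Consider sequences of $2\times2$ zero-sum games in which one pure profile is the unique and strict Nash equilibrium of every game. Every algorithm has expected regret at least $c\Delta^{1/3}T^{2/3}/\log(eT)$ on some such sequence with variation at most $\Delta$.

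(c) Every algorithm has expected regret at least $c\sqrt{LT}/\log^{3/2}(e+L)$ on some such sequence with at most $L$ switches.

**Remark 1.** Here is how the parameters arise for $K=1$. Matching $k$ moments hides a violation of size $\epsilon\asymp k^{-3/2}w^{-1/2}$, and it uses variation $\Delta\asymp\epsilon T/w$. A learner with regret below $\epsilon T$ can afford only $O(\Delta)$ blocks' worth of informative samples. Hence $k\asymp\log(e+\Delta)$ suffices, which gives $\epsilon T\asymp\Delta^{1/3}T^{2/3}/k$.

### 5.2 Testing Below the Noise Level

Fix an integer $s\ge1$ and a power of four $w$, and set
$$B=e^{3s^2},\qquad \alpha=s/\sqrt w,\qquad \epsilon=s^{-3}w^{-1/2}.$$
We assume $B^4\le w\le T$. The next statistic responds to positive means of order $\epsilon$, which is below the noise level $w^{-1/2}$. Negative means cannot cancel this response.

**Lemma 3.** There is a function $\Phi:[-1,1]^w\to[-B,B]$ with the following property. Let $X_1,\dots,X_w\in[-1,1]$ be independent with means $\mu_t$. Let $\bar\mu$ be the average of the means, and let $v=\max_t\mu_t-\min_t\mu_t$. Then:

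1. $\epsilon\,\mathbb E\Phi\ge-3\epsilon-v$ always;
2. $\epsilon\,\mathbb E\Phi\le6\epsilon+v$ if $\bar\mu\le\epsilon$;
3. $\epsilon\,\mathbb E\Phi\ge\bar\mu/6-2\epsilon-v$ if $0\le\bar\mu\le\alpha$.

Under uniform play, for any policy $\pi$ and deviation $\phi=(i,\psi)$, the variable
$$X_t(\pi,\phi)=\big((\psi\diamond\pi)(\mathbf a^t)-\pi(\mathbf a^t)\big)\,r_i^t\in[-1,1]\tag{2}$$
has mean $g^{M^t}_\phi(\pi)/A$. One stretch of uniform play therefore tests all policies at once.

Violations larger than $\alpha$ are caught by shorter tests, run more often for larger violations, as in Wei and Luo (2021) and Jiang et al. For each integer $r\ge0$ with $\alpha_r:=3^r\alpha/4\le1$, let $w_r=w/4^r$. This is an integer because $w\ge e^{12}$.

**Protocol 1: One block of $w$ episodes, given a policy $\pi_b$.** Choose one of the following options at random.

1. With probability $\epsilon$, play uniformly throughout. Return the scores $Z(\pi)=(dB^2)^{-1}\sum_\phi\Phi(X_1(\pi,\phi),\dots,X_w(\pi,\phi))$.
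2. For each $r$, with probability $\alpha_r/B^2$, play uniformly for $w_r$ episodes and then play $\pi_b$. Return $Z(\pi)=1/2$ if, for some $\phi$, the average of $X_t(\pi,\phi)$ over these $w_r$ episodes is at least $\alpha_r$. Return $Z(\pi)=0$ otherwise.
3. With the remaining probability, play $\pi_b$ throughout and return $Z=0$.

### 5.3 Main Algorithm

Let $\Pi$ be a finite set of candidate policies, taken to be product policies for NE. Put $h=\log(e|\Pi|)$.

**Algorithm 1: Restarted exponential weights on test scores.**

1. Set $S(\pi)=0$ for all $\pi\in\Pi$.
2. For each block $b=1,\dots,\lfloor T/w\rfloor$:
   - Draw $\pi_b$ from the distribution $W_b\propto e^{-S}$.
   - Run Protocol 1, and add its scores $Z_b$ to $S$.
   - If $\min_\pi S(\pi)\ge h$, reset $S$ to zero.
3. Play arbitrarily in the remaining episodes.

**Theorem 2.** Suppose the variation is at most $\Delta\le T$. Suppose also that $[T]$ splits into at most $K$ intervals, on each of which some member of $\Pi$ always has gap at most $1/T$. Let $\Lambda=\min\{\Delta/(Kh),\,T/\Delta\}$. Then some algorithm has expected regret
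$$O\Big(\sqrt T+\frac{\Delta^{1/3}T^{2/3}}{\log(e+\Lambda)}\Big).$$

**Corollary 1.** Fix $\tau>0$ and a game size in which some player has at least three actions. For all $K\ge1$ and $0\le\Delta\le T^{1-\tau}$,
$$\mathfrak R_{\rm pure}(T,\Delta,K)=\Theta_\tau\Big(\sqrt T+\frac{\Delta^{1/3}T^{2/3}}{\log(e+\Delta/K)}\Big).$$
The same formula holds for $\mathfrak R_{\rm any}$ if $\Delta/K=O(1)$ or $\Delta/K\ge\log^2(eT)$. In between, it holds up to a factor $O(\log\log T)$.

**Remark 2.** Once $K\ge\Delta$, the promise is worth only a constant factor. In bandits, the same promise gives a polynomial gain until $K$ approaches $\Delta^{2/3}T^{1/3}$.

## 6 Persistent Completely Mixed Equilibria

At a completely mixed Nash equilibrium, every deviation gains exactly zero. A negative gain is then also evidence against a candidate, so second moments become informative.

**Theorem 3.** For $1\le K\le\Delta\le T$,
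$$c\le\frac{\mathfrak R_{\rm mix}(T,\Delta,K)}{(K\Delta)^{1/5}T^{3/5}+\Delta^{2/3}T^{1/3}}\le C\log(eT).$$
The lower bound already holds for $2\times2$ zero-sum games.

**Remark 3.** The first term comes from violations too small for a quadratic test to detect. The second comes from rare payoff spikes, which can cancel every correlation that a small violation creates. The upper bound uses Algorithm 1 with a different score.

## 7 Conclusions

Under bandit feedback, the payoff variation in equilibrium tracking guarantees cannot be replaced by the movement of the equilibrium. A persistent pure equilibrium saves exactly a factor of order $\log(e+\Delta/K)$, while a completely mixed one saves a polynomial factor.

Our upper bounds serve to show that the lower bounds are tight. They are centralized, use $\Delta$ and $K$, and depend on the size of the joint action space. Two questions remain open. First, can the same rates be attained with the adaptivity and the mild dependence on the number of players that Jiang et al. obtain? Second, what is the rate for pure equilibria when $\Delta=T^{1-o(1)}$?

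## A Omitted Proofs in Section 4

**Proof of Proposition 1.** Restart every $w=\min\{T,\lceil(T/\Delta)^{2/3}\rceil\}$ episodes. Within a block, let $N(\mathbf a)$ count the plays of $\mathbf a$. Let $\widehat R_i(\mathbf a)$ be the empirical mean reward, set to zero before the first play. Put $\beta(0)=1$ and $\beta(l)=w^{1/4}l^{-3/4}$ for $l\geq1$. In each episode, play a Nash equilibrium of the game with payoffs $\widehat R_i(\mathbf a)+\beta(N(\mathbf a))$.

Let $S_l^{i,\mathbf a}$ be the sum of player $i$'s reward noise over the first $l$ plays of $\mathbf a$, held constant after the last play. It is a martingale with increments in $[-1,1]$. Define
$$\xi=\max_{i,\mathbf a,\,1\le l\le w}\big(|S_l^{i,\mathbf a}|/l-\beta(l)\big)_+.$$
The maximal Azuma inequality gives $\mathbb E\max_{l\le2n}(S_l^{i,\mathbf a})^4=O(n^2)$. Since $(x-y)_+\le x^4/y^3$ for $y>0$, the range $n\le l<2n$ contributes $O(n^{1/4}w^{-3/4})$ to $\mathbb E\xi$. Summing over powers of two $n\le w$ gives $\mathbb E\xi=O(w^{-1/2})$.

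Throughout block $b$ we have $|\widehat R_i(\mathbf a)-R_i^{M^t}(\mathbf a)|\le\beta(N(\mathbf a))+\xi+\Delta_b$. No deviation is profitable in the optimistic game, so
$$\mathrm{Gap}^{M^t}(\pi^t)\le2\xi+2\Delta_b+2\,\mathbb E_{\mathbf a\sim\pi^t}\beta(N(\mathbf a)).$$
The bonuses of the played actions sum to at most $A(1+4\sqrt w)$ in a block. The total expected regret is thus $O(T/\sqrt w+w\Delta)$, which is the claimed bound. ∎

## B Omitted Proofs in Section 5.1

### B.1 Priors and Information

**Proof of Lemma 1.** Map $[-1-8k^2,-1]$ onto $[-1,1]$ by an increasing affine map. This map sends $1$ to $1+1/(2k^2)$. Let $x_0,\dots,x_k$ be the preimages of the $k+1$ points of $[-1,1]$ where $|\mathsf T_k|=1$. Let $\omega_l$ be the value at $1$ of the $l$-th Lagrange basis polynomial for these nodes.

The signs of the $\omega_l$ alternate in the same way as the values of $\mathsf T_k$. By (1),
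$$\sum_l|\omega_l|=\mathsf T_k\big(1+1/(2k^2)\big)\le\cosh1<2.$$
Define the signed measure $\sigma=\delta_1-\sum_l(\omega_l/x_l)\,\delta_{x_l}$. For $1\le j\le k+1$, interpolation gives
$$\int x^j\,d\sigma=1-\sum_l\omega_lx_l^{j-1}=0.$$
Since $|x_l|\ge1$, the total mass of $|\sigma|$ is at most $\int|x|\,d|\sigma|\le3$. Let $\nu_+$ and $\nu_-$ be one third of the positive and negative parts of $\sigma$, each completed to a probability measure by an atom at zero. ∎

**Proof of Lemma 2.** We have $|\theta|\le D\le1/100$ and $wD^2=k/10^4$. After $l\le w$ signs with sum $S_l$, the likelihood is proportional to
$$\mathcal L(\theta)=(1-\theta^2)^{l/2}\exp(S_l\operatorname{artanh}\theta).$$
For complex $|\theta|\le1/2$, it satisfies $|\log\mathcal L(\theta)|\le w|\theta|^2+2|S_l||\theta|$.

Let $m_\pm\in[-D,D]$ be the posterior means under the two priors. The KL divergence between the two laws of the next sign is at most their $\chi^2$ divergence, which is at most $\frac43(m_+-m_-)^2$.

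*Typical histories.* Suppose $|S_l|\le k/(50D)$. Then $|\mathcal L|\le e^{0.17k}$ on the circle $|\theta|=4D$, and $\mathcal L\ge e^{-0.05k}$ on $[-D,D]$. By Cauchy's estimate, the degree-$k$ Taylor polynomial of $\mathcal L$ has error at most $\xi=4^{-k}e^{0.17k}/3$ on $[-D,D]$.

The priors share moments up to order $k+1$. So the two prior expectations of $\mathcal L$ differ by at most $2\xi$, and those of $\theta\mathcal L$ differ by at most $2D\xi$. Taking ratios gives
$$|m_+-m_-|\le4D\xi e^{0.05k}\le2De^{-k}.$$

*Atypical histories.* Let $\mathcal E$ be the event that $|S_l|>k/(50D)$ for some $l\le N$. Put $\lambda=k/(180D)$. Then $\lambda\ge2$, $\lambda^2/(2w)\ge k/7$ and $\lambda^2\ge w$.

Draw an infinite sequence of signs in advance. Condition on $\theta$ and on all randomness other than these signs. Then $N$ is a stopping time for the martingale $Y_l=S_l-l\theta$. On $\mathcal E$, the process $|Y_l|$ exceeds $3\lambda$ by time $N$.

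By optional stopping for $Y_l^2$, the probability that $|Y_l|$ reaches $\lambda$ by time $N$ is at most $\mathbb EN/\lambda^2$. At the first such time, $|Y_l|\le\lambda+2\le2\lambda$. By the strong Markov property and Hoeffding's maximal inequality, it moves a further $\lambda$ within $w$ steps with probability at most $2e^{-\lambda^2/(2w)}$. Removing the conditioning, we get $w\,\mathbb P(\mathcal E)\le2e^{-k/7}\mathbb EN$.

The chain rule now bounds the KL divergence by
$$\tfrac{16}3D^2\big(e^{-2k}\,\mathbb EN+w\,\mathbb P(\mathcal E)\big)\le16D^2e^{-k/7}\,\mathbb EN.\qquad∎$$

### B.2 From Indistinguishability to Regret

In all our constructions, player 1 receives $(1+X)/2$, where $X$ is a sign with mean $x(\mathbf a)$. Player 2 receives a known function of $(\mathbf a,X)$. Call a game *mild* if $|x|\le\epsilon$ everywhere, and *null* if $x=0$.

All gaps in these games are nonnegative. In Figure 1, column 3 is weakly dominant. In a zero-sum game, the two players' best gains add up to the duality gap of the marginals.

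*World* $z\in\{1,2\}$ consists of $n$ independent blocks. Each block is a sequence of $w$ games drawn from a distribution $\mathcal D_z$. Let $P_z$ be the law of the transcript, including the learner's random seed.

**Lemma 4.** Suppose $\epsilon\sqrt w\le1/100$. Let $\mathcal G$ be a set of at most four mild games, each of which fills a whole block with probability at least $1/9$ under $\mathcal D_1$ or $\mathcal D_2$. Suppose that
$$\sum_{G\in\mathcal G}\min\{\mathrm{Gap}^G(\pi),\epsilon\}\ge\epsilon/8\quad\text{for all }\pi.\tag{3}$$
Then every learner with $\mathrm{TV}(P_1,P_2)\le1/2$ satisfies
$$\tfrac12\sum_{z}\mathbb E_z\min\{\mathrm{Regret},\,\epsilon nw\}\ge\epsilon nw/432.\tag{4}$$

**Proof.** Fix a block and the transcript $H$ before it. Let $y_G\in[0,\epsilon w]$ be the sum of $\min\{\mathrm{Gap}^G(\pi^t),\epsilon\}$ over the block.

The KL divergence between the block's transcripts under $G$ and under the null game is at most $w\epsilon^2$. By Pinsker's inequality, the two expectations of $y_G$ differ by at most $\epsilon w/100$. Applying (3) under the null game gives
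$$\sum_G\mathbb E_G[y_G\mid H]\ge\epsilon w\big(\tfrac18-\tfrac4{100}\big)\ge\epsilon w/12.$$

Let $f_z(H)$ be the conditional expectation, in world $z$, of the block's sum of $\min\{\mathrm{Gap}^{M^t}(\pi^t),\epsilon\}$. Then $f_1(H)+f_2(H)\ge\epsilon w/108$ for every $H$. Integrating against the minimum of the two laws of $H$ gives $\mathbb E_1f_1+\mathbb E_2f_2\ge\epsilon w/216$. Finally, sum over blocks, and note that the capped gaps add up to at most $\min\{\mathrm{Regret},\epsilon nw\}$. ∎

**Lemma 5.** Suppose (4) holds for every learner, with $n=\lfloor T/(K'w)\rfloor\ge1$. Concatenate $K'$ independent, uniformly chosen worlds, and repeat the last game until episode $T$. If the expected variation is at most $\Delta/2000$, then every learner has expected regret at least $\epsilon T/2000$ on some realization with variation at most $\Delta$.

**Proof.** Let $Y$ be the sum, over the $K'$ parts, of the regret in that part capped at $\epsilon nw$. Then $Y\le\min\{\mathrm{Regret},\epsilon T\}$. The transcript of the earlier parts acts as a random seed for the current part. So (4) and $K'nw\ge T/2$ give $\mathbb EY\ge\epsilon T/864$.

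By Markov's inequality, realizations with variation above $\Delta$ contribute at most $\epsilon T/2000$ to $\mathbb EY$. The other realizations therefore contribute at least $\epsilon T/2000$. ∎

### B.3 Proof of Theorem 1

*The stationary term.* Two-armed Bernoulli bandits have minimax regret $\Omega(\sqrt T)$ (Auer et al., 2002). They embed as zero-sum games whose rewards depend only on the row. This gives the term $\sqrt T$. It also covers every case below in which $w>T$, since then $\epsilon T\le\sqrt T$.

*The two worlds.* Take $k,w,D,\epsilon$ as in Lemma 2, so that $\epsilon=k^{-3/2}w^{-1/2}/900$. Use either family from Section 3. In each block of world $z$, choose a column $J$ uniformly and set $\theta_j=0$ for $j\ne J$. Draw $\theta_J/\epsilon$ as follows:

- from $\nu_-$ if $J=z$;
- from $\nu_+$ if $J=3-z$;
- uniformly from $\{-1,1\}$ if $J=3$.

Then $(0,z)$ is a Nash equilibrium of every game in world $z$. Each game is within distance $|\theta_J|$ of the null game, and $\mathbb E|\theta_J|\le\epsilon$. So the expected variation in Lemma 5 is at most $2\epsilon T/w$.

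*Condition (3).* Let $e_j$ be the $j$-th unit vector. In the zero-sum family, let $\mathcal G$ consist of $\theta=\epsilon e_1$ and $\theta=\epsilon e_2$. Let $y$ be the column marginal of $\pi$. In the game $\epsilon e_j$, player 1 can obtain $(1+\epsilon y_j)/2$ by deviating, and player 2 can obtain $1/2$. Their values under $\pi$ sum to $1$, so the gap is at least $\epsilon y_j/4$. This gives (3).

In the general-sum family, add the two games $\theta=\pm\epsilon e_3$. Player 2's deviation to column 3 shows that, in every game,
$$\mathrm{Gap}(\pi)\ge p(\pi):=\pi(1,1)+\pi(1,2).\tag{5}$$
In the four games, player 1 can gain $\epsilon/2$ times $\pi(0,1)$, $\pi(0,2)$, $\pi(0,3)$ and $\pi(1,3)$, respectively. The sum in (3) is therefore at least $\max\{\epsilon(1-p)/2,\ \epsilon p\}\ge\epsilon/3$. In both families, the probability condition of Lemma 4 follows from $\nu_+(\{1\})=1/3$.

*Indistinguishability.* Let $N$ count the plays of $(1,1)$ and $(1,2)$ in all $n$ blocks. Adding each block's $J$ to the transcript can only increase the KL divergence. Given $J$, the worlds differ only in the signs observed at $(1,J)$, and only if $J\le2$. Lemma 2 and the chain rule give
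$$\mathrm{KL}(P_1\|P_2)\le\frac{16\,ke^{-k/7}}{10^4}\cdot\frac{\mathbb E_1N}{w}.$$
Since $ke^{-k/14}<6$, Pinsker's inequality and Lemma 4 show that (4) holds whenever
$$\mathbb E_1N/w\le e^{k/14}.\tag{6}$$

*Part (a).* Assume $\Delta>0$, and use the general-sum family with
$$k=\lceil14\log(e+\Delta/K)\rceil,\qquad w=\lceil900\,(T/\Delta)^{2/3}/k\rceil,\qquad K'=\min\{K,\lfloor T/w\rfloor\}.$$
We have $k\le30\log(eT)\le30(T/\Delta)^{1/3}$, so $w\ge k$. Direct substitution gives
$$2\epsilon T/w\le\Delta/2000,\qquad \epsilon T\ge c\,\Delta^{1/3}T^{2/3}/k.$$

Given a learner for one world, modify it to play $(0,3)$ forever as soon as its next policy would push $\sum_tp(\pi^t)$ above $\epsilon nw$. By (5), the original learner has regret above $\epsilon nw$ whenever this happens. So the modification does not increase $\min\{\mathrm{Regret},\epsilon nw\}$.

The modified learner has $\mathbb E_1N/w\le\epsilon n$. If $K'=K$, then $\epsilon n\le\Delta/K$. Otherwise $n=1$. In both cases (6) holds. Hence (4) holds for every learner, and Lemma 5 proves (a).

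*Parts (b) and (c).* Use the zero-sum family with $K'=1$, and the trivial bound $N/w\le n$.

For (b), take $k=\lceil14\log(e+T)\rceil$ and define $w$ by the formula in part (a). The same parameter estimates hold, and (6) follows from $n\le T$.

For (c), take $k=\lceil14\log(e+L)\rceil$ and $w=\max\{k,\lceil T/L\rceil\}=O(T/L)$. Then $n\le L$, so (6) holds and there are at most $L$ switches. Lemma 5 with $\Delta=\infty$ gives regret $\Omega(\sqrt{LT}/k^{3/2})$.

It remains to make the equilibrium strict. Let $M^\circ$ be a fixed zero-sum game in which the common pure equilibrium is strict. Replace each mean payoff matrix $M^t$ by $(1-\zeta)M^t+\zeta M^\circ$. This increases neither the variation nor the number of switches. A strict equilibrium of a zero-sum game is its only equilibrium. The expected regret of a fixed learner is continuous in $\zeta$, so a small $\zeta>0$ loses at most a factor of two. ∎

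*Larger games.* Add duplicate actions and dummy players with zero rewards. A learner for the larger game can be simulated in the smaller one by merging duplicates, without increasing its CCE gap. The variation changes by at most a factor depending on the size. So our lower bounds on $\mathfrak R$ extend to larger sizes.

## C Omitted Proofs in Sections 5.2 and 5.3

### C.1 Construction of the Test

**Proof of Lemma 3.** Let $q=s\sqrt w$, which is an integer. Then $q\alpha=q^2/w=s^2$ and $q^2\alpha=1/\epsilon$. Also $\alpha\le1/2$. Define
$$F(x)=\mathsf T_q\Big(\frac{\cos(x-\alpha)}{\cos\alpha}\Big).$$

*Shape of $F$.* On $[-1,1]$, the argument of $\mathsf T_q$ is positive, and it exceeds $1$ only on $(0,2\alpha)$. For $0\le x\le\epsilon$ it is at most $1+x\tan\alpha\le1+2/q^2$. For $0\le x\le\alpha$, concavity shows that it is at least $1+(x/\alpha)(1-\cos\alpha)\ge1+\alpha x/3$. By (1),
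$$F\ge-1\ \text{on }[-1,1],\qquad F\le4\ \text{on }[-1,\epsilon],\qquad F(x)\ge\frac{x}{3\epsilon}\ \text{on }[0,\alpha].\tag{7}$$

*Fourier coefficients.* Nonnegative combinations of Chebyshev polynomials are closed under multiplication by $x$ and under differentiation. Taylor's formula
$$\mathsf T_q(\lambda x)=\sum_l\frac{(\lambda-1)^l}{l!}\,x^l\,\mathsf T_q^{(l)}(x)$$
therefore shows that $\mathsf T_q(\lambda x)$ is such a combination for $\lambda\ge1$. Hence $F(x)=\sum_{|j|\le q}c_je^{\mathrm ij(x-\alpha)}$ with $c_j=c_{-j}\ge0$. Since $\sec\alpha\le1+\alpha^2$, (1) gives $\sum_jc_j=F(\alpha)\le e^{2s^2}$.

*An estimator of $F(\bar\mu)$.* Define the real random variable
$$\Psi=\sum_{|j|\le q}c_je^{-\mathrm ij\alpha}\prod_{t=1}^w\big(1+\mathrm ijX_t/w\big).$$
Every partial product has modulus at most $e^{s^2/2}$, so $|\Psi|\le B$. By independence, taking expectations replaces each $X_t$ by $\mu_t$. Telescoping with $|1+\mathrm iy-e^{\mathrm iy}|\le y^2/2$ gives
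$$|\mathbb E\Psi-F(\bar\mu)|\le e^{2s^2}e^{s^2/2}\,\frac{s^2}2\max_t\mu_t^2\le B\max_t|\mu_t|.$$

*Cutoff.* Let $\chi(x)=(1-w^{1/4}|x|)_+$ and $\Phi=\chi(\bar X)\Psi$, where $\bar X$ is the sample mean. The function $\chi$ is $w^{1/4}$-Lipschitz, and $\mathbb E|\bar X-\bar\mu|\le w^{-1/2}$. If $\chi(\bar\mu)>0$, then $\max_t|\mu_t|\le w^{-1/4}+v$. Consequently,
$$|\mathbb E\Phi-\chi(\bar\mu)F(\bar\mu)|\le2Bw^{-1/4}+Bv\le2+v/\epsilon.$$
On $[0,\alpha]$ we have $\chi\ge1-s/B\ge1/2$. All three claims now follow from (7). ∎

### C.2 Analysis of the Restarts

Call the intervals in Theorem 2 phases, and call the promised member of $\Pi$ the *comparator* of its phase. Write $\mathbb E_b$ for expectation given everything before block $b$. The next lemma holds for any scores $Z_b\in[-1,1]^\Pi$.

**Lemma 6.** Let $\beta_b\ge0$ be deterministic. Suppose that $\mathbb E_bZ_b(\pi^*)\le\beta_b$ and $\mathbb E_bZ_b(\pi^*)^2\le\beta_b$ whenever block $b$ lies inside a phase with comparator $\pi^*$. Then
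$$\mathbb E\sum_b\langle W_b,Z_b-Z_b^2\rangle\le6\Big(Kh+\sum_b\beta_b\Big).$$

**Proof.** Call a run of blocks between resets an epoch. We have $e^{-z}\le1-z+z^2$ on $[-1,1]$. Hence, in any epoch with final score vector $S$,
$$\sum_b\langle W_b,Z_b-Z_b^2\rangle\le-\sum_b\log\langle W_b,e^{-Z_b}\rangle\le\log|\Pi|+\min_\pi S(\pi)\le2h.$$
The last step uses $\min_\pi S(\pi)\le h+1$.

At most $K$ epochs are unfinished or meet two phases. The finished epochs inside a given phase are consecutive, and in each of them the comparator's scores sum to at least $h$. So $h$ times their number is at most the largest sum of $Z_b(\pi^*)$ over an interval of blocks inside that phase.

Let $\Sigma$ be the sum of $\beta_b$ over the blocks inside the phase. Split each score into its conditional mean and a martingale difference. By Doob's $L^2$ inequality, the largest interval sum has expectation at most $\Sigma+4\sqrt\Sigma\le3\Sigma+2$. The total is therefore at most $2hK+2(3\sum_b\beta_b+2K)$, and $h\ge1$. ∎

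### C.3 Single Block Analysis

Let $G_b(\pi)$ be the maximum of $\mathrm{Gap}^{M^t}(\pi)_+$ over block $b$.

**Lemma 7.** Under Protocol 1, every $\pi$ satisfies
$$B^2\,\mathbb E_b[Z_b(\pi)-Z_b(\pi)^2]\ge c\,G_b(\pi)-C(\epsilon+\Delta_b).$$
If $G_b(\pi)\le1/T$, then both $\mathbb E_bZ_b(\pi)$ and $\mathbb E_bZ_b(\pi)^2$ are at most $C(\epsilon+\Delta_b)/B^2$.

**Proof.** For each $\phi$, the means of (2) vary by at most $\Delta_b$ within the block. Choose the $\phi$ with the largest average mean $\bar\mu$. Then $G_b(\pi)\le A(\bar\mu_++\Delta_b)$.

Consider the contribution of each option to $B^2\,\mathbb E_b[Z-Z^2]$. Under option 1 we have $|Z|\le1/B$. By Lemma 3, this option contributes at least $-4\epsilon-\Delta_b$, plus $\bar\mu/(6d)$ if $0\le\bar\mu\le\alpha$. Level $r$ of option 2 contributes $\alpha_r/4$ times the probability that its test returns $1/2$. This proves the first claim when $\bar\mu\le\max\{\alpha,2\Delta_b\}$.

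Otherwise, every mean for the chosen $\phi$ is at least $\bar\mu/2$. Take the largest $r$ with $\alpha_r\le\bar\mu/4$, so that $\alpha_r>\bar\mu/12$. Since $w_r\alpha_r^2=(9/4)^rs^2/16$, Hoeffding's inequality shows that this test returns $1/2$ with probability at least $1-e^{-1/32}$. It therefore contributes at least $c\bar\mu$.

Now suppose $G_b(\pi)\le1/T$. Then all means are at most $1/T\le\min\{\epsilon,\alpha_0/2\}$. By Lemma 3, option 1 contributes at most $6\epsilon+\Delta_b$ to $B^2\mathbb E_bZ$. It contributes at most $\epsilon$ to $B^2\mathbb E_bZ^2$. By Hoeffding's inequality and $e^{-x}\le2/x^2$, option 2 contributes to either quantity at most
$$d\sum_r\alpha_r\exp\big(-(9/4)^rs^2/128\big)\le C\alpha s^{-4}\sum_r(16/27)^r=O(\epsilon).\qquad∎$$

### C.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** If $\Lambda<e^{30}$, use Proposition 1. Otherwise, run Algorithm 1 with $s=\lfloor\sqrt{(\log\Lambda)/30}\rfloor$, and let $w$ be the largest power of four not exceeding $(T/\Delta)^{2/3}/s^2$. Then
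$$KhB^2\le\Delta,\qquad B^4\le e^{20s^2}/(4s^2)\le w\le T.$$

Lemmas 6 and 7 give
$$\mathbb E\sum_bG_b(\pi_b)=O(KhB^2+\epsilon T/w+\Delta).$$
The expected number of uniformly played episodes per block is at most
$$\epsilon w+B^{-2}\sum_r\alpha_rw_r\le\epsilon w+\alpha w/B^2\le2\epsilon w.$$
The leftover episodes cost at most $w\le w\Delta$. So the expected regret is $O(\epsilon T+w\Delta)=O(\Delta^{1/3}T^{2/3}/s^2)$, and $s^2\asymp\log\Lambda$. ∎

**Proof of Corollary 1.** The lower bounds follow from Theorem 1(a). Its range contains $\Delta\le T^{1-\tau}$ for all large $T$, and the stationary term covers bounded $T$.

For $\mathfrak R_{\rm pure}$, apply Theorem 2 with $\Pi$ the set of pure profiles, so that $h=O(1)$. Since $T/\Delta\ge T^\tau$, we have $\log(e+\Lambda)=\Omega_\tau(\log(e+\Delta/K))$.

For $\mathfrak R_{\rm any}$, let $\Pi$ be a $1/(2T)$-net in $\ell_1$ of the allowed policies, so that $h=O(\log(eT))$. The remaining claims follow by comparing $\log(e+\Delta/(Kh))$ with $\log(e+\Delta/K)$. ∎

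## D Omitted Proofs in Section 6

Put $w_1=K^{1/5}T^{3/5}\Delta^{-4/5}$ and $w_2=(T/\Delta)^{1/3}\ge1$. The rate in Theorem 3 equals $(w_1+w_2)\Delta$.

### D.1 Lower Bound in Theorem 3

Let $u^1=(1/2,-1)$ and $u^2=(1,-1/2)$. In world $z$, episode $t$ uses the zero-sum game with
$$x(0,j)=\theta_tu^z_j,\qquad x(1,j)=-\theta_tu^z_j,\qquad \theta_t\in[-1,1].$$
This game is at distance $3|\theta_t|$ from the null game. For every $\theta_t$, a Nash equilibrium is given by uniform rows together with columns $(2/3,1/3)$ in world 1, or columns $(1/3,2/3)$ in world 2.

Let $\mathcal G$ consist of the two games with $\theta_t=\epsilon$, and let $y$ be the column marginal of $\pi$. In the game from world $z$, player 1 can obtain $(1+\epsilon|u^z\cdot y|)/2$, and player 2 can obtain at least $1/2$. So the gap is at least $\epsilon|u^z\cdot y|/4$. Since $(u^2-u^1)\cdot y=1/2$, condition (3) holds. Below, $c_0$ is a sufficiently small constant.

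*The first term.* We may assume $w_1\ge w_2$. Let $w=\lfloor w_1\rfloor$, $K'=K$ and $\epsilon=c_0(K/(Tw))^{1/4}$. Since $K\le\Delta\le T$, we have $Kw\le T$, and so $\epsilon\sqrt w\le c_0$. In each block, let $\theta_t$ be constant and uniform on $\{-\epsilon,\epsilon\}$.

Write $x(\mathbf a^t)=\theta_tu_t$, and let $X_t$ be the observed sign. In either world, the posterior mean of $\theta_t$ is
$$m_t=\epsilon\tanh\Big(\sum_{t'}X_{t'}\operatorname{artanh}(\epsilon u_{t'})\Big),$$
where $t'$ ranges over earlier episodes of the same block. Let $P_0$ be the law of the transcript under the null game. Under $P_0$ the sum is a martingale, so $\mathbb E_0m_t^2\le2w\epsilon^4$. Hence
$$\mathrm{KL}(P_0\|P_z)\le\sum_t\mathbb E_0m_t^2\le2(T/K)w\epsilon^4=2c_0^4.$$
This gives $\mathrm{TV}(P_1,P_2)\le1/2$ for every learner. The expected variation is at most $6\epsilon T/w=O(c_0\Delta)$. Lemmas 4 and 5 give regret $\Omega(\epsilon T)=\Omega(w_1\Delta)$.

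*The second term.* Let $w=\lceil w_2\rceil\le T$, $K'=1$ and $\epsilon=c_0/w^2$. Draw $(\theta_1,\dots,\theta_w)$ as follows.

- With probability $1/4$ each, all coordinates equal $\epsilon$, or all equal $-\epsilon$.
- For each nonempty $I\subseteq[w]$ of even size, with probability $\epsilon^{|I|}/2$, the coordinates in $I$ are uniform signs conditioned to have product $-1$. The other coordinates are zero.
- With the remaining probability, all coordinates are zero.

The second case has total probability at most $(\cosh(w\epsilon)-1)/2<1/2$, so this is a distribution.

For every nonempty $I$, we have $\mathbb E\prod_{t\in I}\theta_t=0$. Indeed, if $|I|$ is even, the first case contributes $\epsilon^{|I|}/2$ and the component indexed by $I$ contributes $-\epsilon^{|I|}/2$. All other contributions vanish. Hence any fixed transcript of a block has likelihood ratio
$$\mathbb E_\theta\prod_t(1+\theta_tu_tX_t)=1$$
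relative to the null game. So $P_1=P_2$ for every learner.

Including the distances to the null game at both ends, each block has expected variation at most
$$6\epsilon+3\sum_{j\ge2}j\,\frac{(w\epsilon)^j}{j!}=O(\epsilon+w^2\epsilon^2)=O(\epsilon).$$
The total is $O(c_0T/w^3)=O(c_0\Delta)$. Lemmas 4 and 5 give regret $\Omega(T/w^2)=\Omega(w_2\Delta)$. ∎

### D.2 Upper Bound in Theorem 3

Let $w$ be the least even integer at least $\max\{w_1,w_2\}$. If $w\Delta>T$, the trivial bound $T$ suffices. So we may assume $Kw\le w\Delta\le T$.

Let $\Pi$ be a $1/(2T)$-net in $\ell_1$ inside the set of product policies whose action probabilities are all at least $\kappa$. Then $h=O(\log(eT))$. Every deviation gains zero at a completely mixed Nash equilibrium. So each phase has a comparator $\pi^*\in\Pi$ with $|g_\phi^{M^t}(\pi^*)|\le1/T$ for all $\phi$.

*The scores.* Run Algorithm 1 with Protocol 1 replaced by the following procedure. Play $\pi_b$ throughout the block, and multiply (2) by $\kappa^m/\pi_b(\mathbf a^t)$. Given $\pi_b$, the resulting variables $X_t\in[-1,1]$ are independent, with means $\mu_t=\kappa^mg_\phi^{M^t}(\pi)$. For each $\pi$ and $\phi$, put
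$$U_\phi=\bar X^2-\frac1{w^2}\sum_{l=1}^{w/2}(X_{2l}-X_{2l-1})^2.$$
Return $Z(\pi)=\min\{\Gamma,1/2\}$, where
$$\Gamma=\gamma w\sum_\phi U_\phi,\qquad \gamma=\gamma_0\sqrt{Kw/T},$$
and $\gamma_0$ is a small constant. Since $U_\phi\ge\bar X^2-2/w$, we have $Z\ge-2d\gamma\ge-1$.

*Moments.* The variances cancel in $\mathbb EU_\phi$, leaving
$$\mathbb EU_\phi=\bar\mu_\phi^2-w^{-2}\sum_l(\mu_{2l}-\mu_{2l-1})^2.$$
Let $\rho=\rho_b(\pi)=w\sum_\phi\bar\mu_\phi^2$, which is deterministic. Using also $\mathbb E(\bar X-\bar\mu)^4=O(w^{-2})$, we obtain a constant $C_1\ge1$, independent of $\gamma_0$, such that
$$\gamma\rho-2d\gamma\Delta_b/w\le\mathbb E_b\Gamma\le\gamma\rho,\qquad \mathbb E_b\Gamma^2\le C_1\gamma^2(1+\rho^2).\tag{8}$$
Set $\gamma_0=1/(512dC_1)$. We claim that
$$\mathbb E_b[Z-Z^2]\ge c\min\{1,\gamma\rho\}-C(\gamma^2+\gamma\Delta_b/w).\tag{9}$$

If $\gamma\rho\le1/(2C_1)$, this follows from (8) and $Z-Z^2\ge\Gamma-\Gamma^2$.

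Otherwise $\rho\ge256d$. By Markov's inequality, with probability at least $1/2$ we have $w\sum_\phi(\bar X_\phi-\bar\mu_\phi)^2\le2d\le\rho/4$. On this event, $\Gamma\ge\gamma\rho/4-2d\gamma\ge1/(16C_1)$, so $Z-Z^2\ge1/(32C_1)$. Off this event, $Z-Z^2\ge-4d\gamma$. The expectation is thus at least $1/(128C_1)$, which proves (9).

*Regret.* A comparator has $\rho\le dw/T^2=O(\gamma)$. Since $Z\le\Gamma$ and $Z^2\le\Gamma^2$, (8) lets us apply Lemma 6 with $\beta_b=O(\gamma^2)$. Put $\zeta_b=\min\{1,\gamma\rho_b(\pi_b)\}$. Using (9) and $\gamma^2T/w\le K$, we get
$$Q:=\mathbb E\sum_b\zeta_b=O(Kh+\gamma\Delta/w).$$

Every gap in block $b$ is at most $1$, and it is also $O(\sqrt{\rho_b(\pi_b)/w}+\Delta_b)$. It is therefore $O(\zeta_b+\sqrt{\zeta_b/(\gamma w)}+\Delta_b)$. By the Cauchy–Schwarz inequality and $K\le\Delta$,
$$\mathbb E\,\mathrm{Regret}=O\Big(wQ+\sqrt{TQ/\gamma}+w\Delta\Big)=O\Big(h\big(w\Delta+K^{1/4}T^{3/4}w^{-1/4}+\sqrt{T\Delta/w}\big)\Big).$$
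The last two terms in the bracket are at most $w_1\Delta$ and $w_2\Delta$, respectively. Also $w\le2\max\{w_1,w_2\}$. The expected regret is thus $O(h(w_1+w_2)\Delta)$. ∎
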